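# Sharp convergence rates for learning rates selected by a warm-started line search

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The stochastic gradient method LISA selects its learning rate by multiplying the previous one by a factor τ > 1 and then backtracking by a factor β < 1. We ask which learning rates this rule produces in the long run, and we answer the question for ill-conditioned quadratic problems in any dimension. In a range of parameters containing all those reported for LISA, its worst-case convergence rate equals that of the best constant learning rate, and of the exact line search, when τ is a power of 1/β. For every other τ it is strictly better. As τ → 1, the learning rates obey an equal-area rule expressed by the dilogarithm. This rule gives the sharp worst-case gain for β ≥ 1/3 and for β ≤ 1/20, and in the latter range the limiting distribution of the learning rates.

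**KEYWORDS** Learning rate selection; Armijo line search; worst-case rate; edge of stability; dilogarithm

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^d}F(x)\equiv\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where the $f_i$ are convex quadratics and the Hessian $A$ of $F$ has its spectrum in $[\mu,L]$, with $0<\mu<L$. We write $\kappa=L/\mu$ and denote the minimizer by $x^*$.

The LISA method of Franchini et al. [1] enlarges its mini batch whenever a sample variance exceeds a tolerance $\varepsilon_k\to0$. It chooses the learning rate by Armijo backtracking [2] with factor $\beta$, starting from $\tau$ times the previous value. The experiments in [1] use $(\tau,\beta)=(2,\frac12)$, $(1.5,\frac12)$, $(1.5,\frac13)$ and $(1.1,\frac13)$, and find the method competitive with a hand-tuned learning rate. The search is presented as a way to estimate $L$, and the choice $\tau<1/\beta$ as a way to save backtracking steps. The theorems of [1] concern constant learning rates below $2/L$ or $1/L$.

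In this paper we ask which learning rates the search actually selects, and whether the choice between $\tau=1/\beta$ and $\tau<1/\beta$ affects the convergence rate. For large $\kappa$, the first setting above has exactly the worst-case rate of the optimal constant learning rate, while the other three are strictly faster (Theorem 2.5). For $\tau$ close to one we compute the gain (Theorem 2.7) and describe the learning rates themselves (Theorem 2.8). For example, with $\beta=1/20$ they are log-uniformly distributed between $0.49/L$ and $9.84/L$, and the worst-case speed is 1.56 times that of the exact line search.

## 2. Learning rates generated by the line search

We first reduce LISA to its final phase. Suppose that there is no point at which all the $\nabla f_i$ coincide. Then the quadratic $\sum_{i<j}\|\nabla f_i-\nabla f_j\|^2$ has a positive minimum. At any iterate, a uniformly drawn batch of size at least two therefore has sample variance above a fixed constant with probability at least $2/N^2$. Since $\varepsilon_k\to0$ and batch sizes are carried over, the size reaches $N$ almost surely. When no bounds are imposed on the trial learning rate, LISA then coincides with Algorithm 1.

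> **Algorithm 1**
>
> Given $x^{(0)}$, $\alpha_{-1}>0$, $\tau>1$ and $\beta\in(0,1)$. For $k=0,1,\dots$
>
> **Step 1.** Compute $g_k=\nabla F(x^{(k)})$, stop if $g_k=0$, and set $\alpha_k=\tau\alpha_{k-1}$.
>
> **Step 2.** While $F(x^{(k)}-\alpha_kg_k)>F(x^{(k)})-\frac{\alpha_k}2\|g_k\|^2$, reject $\alpha_k$ and replace it by $\beta\alpha_k$.
>
> **Step 3.** Set $x^{(k+1)}=x^{(k)}-\alpha_kg_k$.

The *rate* of a run is $\rho=\limsup_k\|x^{(k)}-x^*\|^{1/k}$, with $\rho=0$ if the run stops. The best constant learning rate, $2/(L+\mu)$, and the exact line search both have the worst-case rate $\rho_\kappa=(\kappa-1)/(\kappa+1)$ [3,4]. We define the *worst-case speed-up*

$$\sigma(\tau,\beta,\kappa)=\inf\frac{\log\rho}{\log\rho_\kappa}.$$

The infimum is over all dimensions, all $A$ with spectrum in $[L/\kappa,L]$, and all initial data.

The standard analysis of backtracking gives $\rho^2\le1-\beta/\kappa$ [5, Section 9.3], which is a speed-up of about $\beta/4$. Warm starts are analysed in [6], but the guarantee there also rests on the smallest possible step. We know of no earlier bound for backtracking that reaches $\sigma=1$.

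It has long been observed that shortening the exact step can help [7,8]. Specially designed step sequences achieve speed-ups that grow with $\kappa$ [9–11], and Algorithm 1 does not compete with them. Learning rates near $2/L$ are the subject of work on the edge of stability [12], including studies of Armijo steps as a curvature probe [13] and of adaptive rescaling in a solvable model [14].

For problem (1), Step 2 accepts $\alpha$ if and only if

$$\alpha\,g_k^TAg_k\le\|g_k\|^2.\tag{2}$$

Thus rejected values exceed $1/L$ and accepted values are at most $1/\mu$. After the first rejection, the run splits into *ramps*. In the $i$th ramp the values $s_i,s_i\tau,\dots,s_i\tau^{n_i-1}$ are accepted, with $n_i\ge0$, and then $z_i=s_i\tau^{n_i}$ is rejected. The next ramp starts at $s_{i+1}=\beta z_i$. Throughout, $t=\log\tau$ and $b=\log(1/\beta)$.

**Lemma 2.1:** *Every step satisfies $\|x^{(k+1)}-x^*\|\le\|x^{(k)}-x^*\|/(1+\alpha_k\mu)$.*

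**Proof:** Let $x^*=0$ and $y=x^{(k+1)}$. Condition (2) says that $g_k^Tg_{k+1}\ge0$. Hence $g_k^Ty=y^TAy+\alpha_kg_k^Tg_{k+1}\ge\mu\|y\|^2$, and

$$\|x^{(k)}\|^2\ge(1+2\alpha_k\mu)\|y\|^2+\alpha_k^2\|g_k\|^2.$$

In particular $\|g_k\|\ge\mu\|x^{(k)}\|\ge\mu\|y\|$, and the claim follows. ■

### 2.1. Fixed growth factor

Following Akaike [3], we regard the normalized gradient as a probability vector on the distinct eigenvalues $\lambda_i$ of $A$. Consider sequences $(\alpha_k,w_k)_{k\ge0}$, where $\alpha_k\in[\beta/L,1/\mu]$ and $w_k$ is such a vector. Put

$$\bar\lambda_k=\sum_i\lambda_iw_{k,i},\qquad q_k=\sum_i(1-\alpha_k\lambda_i)^2w_{k,i}.$$

Let $\Omega$ be the set of sequences satisfying, for every $k$:

- $q_kw_{k+1,i}=(1-\alpha_k\lambda_i)^2w_{k,i}$ and $\alpha_k\bar\lambda_k\le1$;
- $\alpha_{k+1}=\tau\beta^j\alpha_k$ for an integer $j\ge0$;
- $\alpha_{k+1}\bar\lambda_{k+1}\ge\beta$ if $j\ge1$, in which case we say that $\tau\alpha_k$ is rejected.

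The set $\Omega$ is compact and shift invariant. It contains a tail of every infinite run, with $q_k=\|g_{k+1}\|^2/\|g_k\|^2$.

**Lemma 2.2:** *Suppose that a run has rate $\rho>0$. Then there are an ergodic shift-invariant probability on $\Omega$, a set $\Lambda$ of eigenvalues and a number $\chi\ge\log\rho$ with the following properties. Almost surely $q_k>0$ and $w_k$ has support $\Lambda$, and*

$$\tfrac12\mathbb E\log q_0=\mathbb E\log|1-\alpha_0\lambda|=\chi\qquad(\lambda\in\Lambda).$$

**Proof:** Take a weak limit of the empirical measures of the shifted run, along times at which the rate is attained. The limit is invariant. Since $\log q_0$ is upper semicontinuous and bounded above, it satisfies $\frac12\mathbb E\log q_0\ge\log\rho$. Some ergodic component satisfies the same inequality, and we let $\chi$ be its left-hand side.

For this component $q_k>0$ almost surely, so $w_{k,i}=0$ implies $w_{k+1,i}=0$. By ergodicity the support is a fixed set $\Lambda$. For $\lambda_i\in\Lambda$, Birkhoff's theorem gives

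$$k^{-1}\log(w_{k,i}/w_{0,i})\to2\,\mathbb E\log|1-\alpha_0\lambda_i|-2\chi.$$

By stationarity, the left-hand side tends to zero in probability. ■

This balance between the eigenvalues forces long steps. The difficulty is to account for steps well below $1/L$, and for this we use a potential. For a measure $\nu$ on $[0,1]$ with mass $m$ and mean $r$, define

$$T_u\nu(d\xi)=(1-u\xi)^2\nu(d\xi),\qquad P(\nu)=\max_{0\le c\le1}\int c(1-c\xi)\,d\nu.$$

Then $P(\nu)=m(1-r)$ if $r\le\frac12$, and $P(\nu)=m/(4r)$ if $r\ge\frac12$. In particular $m/4\le P(\nu)\le m$. Let $\Psi(y)=1$ for $y\le1$ and $\Psi(y)=(1+y)^2/(4y)$ for $y\ge1$.

**Lemma 2.3:**

*(i) If $0\le u\le2$, then $P(T_u\nu)\le P(\nu)$.*

*(ii) If $u\ge2$ and $ur\le1$, then $P(T_u\nu)\le\frac{u^2}{4(u-1)}P(\nu)$.*

*(iii) Let $u_1,\dots,u_n\in[0,1]$ and $\Pi=\prod_j(1-u_j)^2$. If $r/(1-r)\ge y$ and $\Pi y\le1$, then $P(\nu)\ge\Psi(y)P(T_{u_n}\cdots T_{u_1}\nu)$.*

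**Proof:** Part (i) holds because $(1-u\xi)^2\le1$.

For (ii), put $M=u^2/(4(u-1))\ge1$ and integrate the identity

$$c(1-c\xi)(1-u\xi)^2=M(1-\xi)-(M-c)(1-u\xi)-\xi\left(\tfrac u2+c-cu\xi\right)^2.$$

The result is at most $Mm(1-r)$, which equals $MP(\nu)$ because $r\le\frac12$.

For (iii), the function $(1-c\xi)\prod_j(1-u_j\xi)^2$ is convex on $[0,1]$. We may therefore replace $\nu$ by the measure on $\{0,1\}$ with the same mass and mean. The ratio of the two potentials is then $\Psi(y')/\Psi(\Pi y')$, where $y'=r/(1-r)$. It is nondecreasing in $y'$, because $\log\Psi(e^v)=2\log\cosh(\max\{v,0\}/2)$ is convex. At $y'=y$ it equals $\Psi(y)$. The case $r=1$ follows by continuity. ■

We also need the real part of the dilogarithm,

$$\Theta(x)=-\int_0^x\log|1-u|\,\frac{du}u.$$

It increases on $[0,2]$ to $\Theta(2)=\pi^2/4$ and decreases afterwards. Its numerical values below come from the classical formulas [15]

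$$\Theta(x)=\sum_{n\ge1}\frac{x^n}{n^2}\quad(x\le1),\qquad\Theta(x)=\frac{\pi^2}3-\frac{\log^2x}2-\Theta(1/x)\quad(x\ge1).\tag{3}$$

Let $h(u)=u-2-\log|1-u|$, with $h(1)=+\infty$. This function increases on $(0,1)$ and is nonnegative on $[\frac34,\infty)$. The next lemma compensates for its negative values.

**Lemma 2.4:** *Let $\beta\le s\le\frac34$, and let $\nu$ be a probability on $[0,1]$ with mean $r\ge\beta/s$. For $n\ge1$ put $u_j=s\tau^j$, $\nu_n=T_{u_{n-1}}\cdots T_{u_0}\nu$ and*

$$\Gamma=\sum_{j<n}h(u_j)+2\log\frac{P(\nu)}{P(\nu_n)}\in(-\infty,+\infty].$$

*Then $\Gamma>0$ in each of the following cases:*

*(a) $\beta\ge\frac12$ and $n=1$;*

*(b) $\beta\ge\frac13$, $\tau\le\frac32$ and $u_{n-1}\le2\le u_n$;*

*(c) $\beta\ge\frac13$, $\tau\le\frac32$, $u_n\le2$ and $\int(u_n\xi-1)\,d\nu_n\ge0$.*

**Proof:** We may assume that $\Gamma$ is finite.

*Cases (a) and (b).* We first bound the sum in case (b). Let $D(v)=h(e^v)$ for $v\le\log2$, and $D(v)=0$ otherwise. This function is convex on each side of $0$. Hence the trapezoidal rule overestimates its mean on every interval $[\log u_j,\log u_{j+1}]$ not containing $0$.

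On the remaining interval $[-\theta t,(1-\theta)t]$, the function

$$D(v)+\log|v|=e^v-2-\log\int_0^1e^{vx}dx$$

is convex, since its second derivative is at least $e^v-\frac14$. The mean of $-\log|v|$ on that interval exceeds its trapezoidal value by $1+(\frac12-\theta)\log\frac\theta{1-\theta}\le1$. Summing over the intervals gives

$$\sum_{j<n}h(u_j)\ge\frac{I(s)}t+\frac{h(s)}2-1,$$

where

$$I(s)=\int_s^2h(u)\frac{du}u=2-s-2\log\frac2s+\frac{\pi^2}4-\Theta(s).$$

Since $I(\frac13)>0.18$ and $h$ changes sign only once, $I$ is positive on $[\frac13,\frac34]$. The sum is therefore at least

$$J(s)=\frac{I(s)}{\log(3/2)}+\frac{h(s)}2-1.$$

The function $J$ increases on $[\frac13,\frac34]$, because $h\le0.14$ and $h'\ge\frac52$ there.

Now apply Lemma 2.3(iii) to the steps $u_j\le1$, and Lemma 2.3(i) to the others. In case (a), $\Pi\le\frac14$. In case (b), one step lies in $[\frac23,1]$, so $\Pi\le\frac19$. In both cases $r/(1-r)\ge\beta/(s-\beta)$. The resulting bounds are listed in Table 1, and in every row the two contributions have a positive sum.

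**Table 1.** Lower bounds for the two terms of $\Gamma$.

| Case | Range of $s$ | $\sum h(u_j)$ | $y$ | $2\log\Psi(y)$ |
|---|---|---|---|---|
| (a) | [1/2, 5/8] | −0.81 | 4 | 0.892 |
| (a) | [5/8, 7/10] | −0.40 | 5/2 | 0.405 |
| (a) | [7/10, 3/4] | −0.10 | 2 | 0.235 |
| (b) | [1/3, 3/8] | −1.18 | 8 | 1.857 |
| (b) | [3/8, 5/12] | −0.78 | 4 | 0.892 |
| (b) | [5/12, 9/20] | −0.44 | 20/7 | 0.527 |
| (b) | [9/20, 1/2] | −0.20 | 2 | 0.235 |
| (b) | [1/2, 3/4] | 0.10 | not needed | 0 |

*Case (c).* The mean $r'$ of $\nu_n$ satisfies $r'\ge1/u_n\ge\frac12$, and in particular $u_n\ge1$. By Jensen's inequality,

$$1\ge\int\prod_{u_j<1}(1-u_j\xi)^{-2}d\nu_n\ge\nu_n([0,1])\prod_{u_j<1}(1-u_jr')^{-2}.$$

Hence $P(\nu)/P(\nu_n)\ge r'\prod_{u_j<1}(1-u_jr')^{-2}$.

Let $a$ be the largest $u_j$ below $1$, so that $a\ge1/\tau\ge\frac23$. Put $\tilde h(u)=h(u)-4\log(1-u/2)$. Then

$$\Gamma\ge\sum_{u_j<a}\tilde h(u_j)+\Gamma_1,\qquad\Gamma_1=\sum_{j<n,\ u_j\ge a}h(u_j)+2\log\frac{r'}{(1-ar')^2}.$$

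If $\tau a=u_n$, then $r'\ge ar'\ge\frac23$ and $\Gamma_1\ge h(\frac23)+2\log6>3$. Otherwise the last term of $\Gamma_1$ is at least $2\log\frac98>0$, and $(1-a)(\tau a-1)\le\frac1{24}$ gives

$$\Gamma_1\ge h(a)+h(\tau a)\ge\tfrac53-4+\log24>0.84.$$

The function $\tilde h$ is increasing and convex in $\log u$, and $\tilde h(\frac49)>0$. If $\tau\le\frac54$, the geometric mean of the $u_j<a$ is $\sqrt{sa/\tau}\ge1/(\sqrt3\,\tau)>\frac49$, so their contribution is nonnegative. If $\tau>\frac54$, only the first two terms can be negative, and the contribution is at least $\tilde h(\frac13)+\tilde h(\frac5{12})>-0.65$. In both cases $\Gamma>0$. ■

**Theorem 2.5:** *Assume that $\beta\ge\frac12$, or that $\beta\ge\frac13$ and $\tau\le\frac32$. There are $\kappa_0$ and $c>0$, depending only on $\tau$ and $\beta$, such that for all $\kappa\ge\kappa_0$:*

*(i) $\sigma(\tau,\beta,\kappa)=1$ if $\tau$ is an integer power of $1/\beta$;*

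*(ii) $\sigma(\tau,\beta,\kappa)\ge1+c$ otherwise.*

**Proof:** Consider a run with $\rho>0$ and apply Lemma 2.2. Let $L'=\max\Lambda$ and $\mu'=L'/\kappa\le\min\Lambda$. Since $\alpha_k\bar\lambda_k\le1$ and $q_k>0$, we have $\alpha_k\min\Lambda<1$. Change variables by

$$\xi=\frac{\lambda-\mu'}{L'-\mu'},\qquad u=\frac{\alpha(L'-\mu')}{1-\alpha\mu'},\qquad\text{so that}\quad1-\alpha\lambda=\frac{1-u\xi}{1+u/(\kappa-1)}.\tag{4}$$

Then $w_k$ becomes a probability $\nu_k$ on $[0,1]$ with mean at most $1/u_k$, and $\nu_{k+1}$ is proportional to $T_{u_k}\nu_k$. Put

$$\gamma=\chi+\mathbb E\log\left(1+\frac{u_0}{\kappa-1}\right).$$

Lemma 2.2 with $\lambda=\min\Lambda$ shows that $\gamma$ is finite and nonpositive. With $\lambda=L'$ it gives $\mathbb E\log|1-u_0|=\gamma$. Since $P$ is homogeneous and $\log P(\nu_k)$ is bounded and stationary, we also have $\mathbb E\log(P(T_{u_0}\nu_0)/P(\nu_0))=2\gamma$.

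Set $K=2\kappa/(\kappa+1)$ and

$$h_\kappa(u)=(\kappa+1)\log\left(1+\frac{u-2}{\kappa+1}\right)-\log|1-u|.$$

Define the *gain* of step $k$ by

$$G_k=h_\kappa(u_k)+K\log\frac{P(\nu_k)}{P(T_{u_k}\nu_k)}.$$

For $\kappa\ge4$, the identities above yield

$$\mathbb EG_0=(\kappa+1)(\log\rho_\kappa-\chi)+(\kappa-2K)\gamma\le(\kappa+1)\log(\rho_\kappa/\rho).\tag{5}$$

It remains to bound the mean gain from below. The constants $c_i>0$ below depend only on $\tau$ and $\beta$, and $\kappa$ is assumed large.

*Steps with $u_k\ge\frac34$.* We have

$$h_\kappa'(u)=\frac{\kappa(u-2)}{(\kappa-1+u)(u-1)},\qquad h_\kappa(2)=0,\qquad h_\kappa(\tfrac34)\to h(\tfrac34)>0.$$

If $u_k\le2$, Lemma 2.3(i) gives $G_k\ge h_\kappa(u_k)$. If $u_k\ge2$, Lemma 2.3(ii) gives

$$G_k\ge\int_2^{u_k}\frac{\kappa(\kappa-1)(v-2)^2}{(\kappa+1)(\kappa-1+v)\,v(v-1)}\,dv.$$

In both cases $G_k\ge c_1\min\{1,|u_k-2|^3\}$.

*Steps with $u_k<\frac34$.* To every ramp whose first step has $u<\frac34$ we assign a *block*. If $\tau\le\frac32$, the block consists of all steps of the ramp with $u\le2$. If $\tau>\frac32$, it consists of the first step only, and the later steps have $u\ge\tau\beta(1-1/\kappa)\ge\frac34$. After the first rejection, the blocks thus cover all steps with $u_k<\frac34$. Their lengths are bounded independently of $\kappa$.

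We claim that every block has total gain at least $c_2$. Otherwise there is a sequence of blocks, with $\kappa\to\infty$, whose total gains have a nonpositive upper limit. Pass to a subsequence along which the length $n$ is fixed, the initial measures converge weakly, and the first steps converge to some $s$.

By (4), $u-\alpha L'\to0$ uniformly on bounded sets. Hence the steps converge to $s\tau^j$, and the limiting measure has mean at least $\beta/s$. When $\tau\le\frac32$, a block ends either because the next trial has $u>2$ or because that trial is rejected. The limit therefore falls under one of the cases of Lemma 2.4. The potential terms telescope, so the total gains converge to $\Gamma>0$. This contradiction proves the claim.

Combining the two kinds of steps and applying Birkhoff's theorem, we obtain

$$\mathbb EG_0\ge c_3\,\mathbb E\min\{1,|u_0-2|^3\}\ge0.$$

By (5), $\sigma\ge1$.

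If $\tau$ is not a power of $1/\beta$, the ratios $\alpha_{k+1}/\alpha_k$ are bounded away from $1$. By (4), so are the ratios $u_{k+1}/u_k$. Two consecutive values of $u_k$ cannot then both be close to $2$, so $\mathbb EG_0\ge c_4$. Since $(\kappa+1)|\log\rho_\kappa|\le4$, (5) proves (ii).

If $\tau=\beta^{-j}$, take $A=\operatorname{diag}(\mu,L)$, $g_0=(1,1)^T$ and $\alpha_{-1}=2/(L+\mu)$. At every iteration, $2/(L+\mu)$ is the largest value allowed by (2), and it is selected. Hence $\rho=\rho_\kappa$, which completes (i). ■

### 2.2. Growth factor close to one

From now on $\beta$ is fixed, $L=1$ and $t\le\frac12$. For $0\le s\le2$, let $\Phi(s)\ge2$ be defined by $\Theta(\Phi(s))=\Theta(s)$. Equivalently,

$$\int_s^{\Phi(s)}\log|1-\alpha|\,\frac{d\alpha}\alpha=0.$$

In words, a ramp from $s$ to $\Phi(s)$ amplifies the top eigencomponent exactly as much as it first damps it. Such entry–exit relations are familiar from the theory of delayed bifurcations [16,17].

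The function $\Phi$ is decreasing, and $\Phi(0)<13$. Let $s_\beta$ be the unique solution of $\Phi(s)=s/\beta$, and put

$$z_\beta=s_\beta/\beta,\qquad S(\beta)=\frac{z_\beta-s_\beta}{2b}.$$

We will use one estimate repeatedly. Let $\zeta(v)=\max\{0,\log(t/|1-e^v|)\}$, so that $\int\zeta\le4t$. For $z\ge1$, the function $\log|1-e^v|+\zeta(v)$ has total variation at most $2\log(z/t)$ on $(-\infty,\log z]$. Comparing its Riemann sums with its integral gives, for $z=s\tau^n$ and $0<\lambda\le1$,

$$t\sum_{j<n}\Big[\log|1-\lambda s\tau^j|+\zeta\big(\log(\lambda s\tau^j)\big)\Big]=\Theta(\lambda s)-\Theta(\lambda z)+O\big(t\log(z/t)\big).\tag{6}$$

The implied constant is absolute.

Let $\pi_R$ be the empirical distribution of the first $R$ pairs $(s_i,z_i)$ of a run. Let $Q_i$ be the factor by which the $i$th ramp multiplies $\|g\|^2$. For a fixed run, the first $R$ ramps contain $Rb/t+O(1)$ iterations.

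**Lemma 2.6:** *Consider a sequence of runs with $\tau\to1$ and $R\to\infty$. Assume that $\int\log z\,d\pi_R$ is bounded and that $\liminf\frac tR\sum_{i\le R}\log Q_i\ge0$. Then the $\pi_R$ are tight. Under every limit $\pi$, the variable $s$ has the law of $\beta z$, and*

$$z\ge\max\{1,s\},\qquad\Theta(z)\le\Theta(s)\qquad\text{almost surely}.\tag{7}$$

*Moreover $\int\log(z/s)\,d\pi=b$.*

**Proof:** Only the inequality $\Theta(z)\le\Theta(s)$ needs proof. Consider a ramp with $n\ge1$ steps, numbered from zero. Put $p(\lambda)=\prod_{j<n}(1-\alpha_j\lambda)$ and $U=\sum_{j<n}\alpha_j\le2\alpha_{n-1}/t$.

Since $1-p(\lambda)^2\le2\lambda U$, the ramp decreases $F$ by at most $U\|g_0\|^2$. Its last step alone decreases $F$ by at least $\alpha_{n-1}\|g_{n-1}\|^2/2$. Also, (2) gives $\|g_n\|^2\le2z\|g_{n-1}\|^2$. Therefore $Q\le8z/t$.

Because $z$ is rejected, the eigenvalues in $[1/(2z),1]$ carry at least a fraction $1/(2z)$ of $\|g_n\|^2$. Hence we also have $Q\le2z\max_{1/(2z)\le\lambda\le1}p(\lambda)^2$. These two bounds and (6) give

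$$\tfrac t2\log Q\le\min\{0,H(s,z)\}+O(t\log(z/t)),$$

where

$$H(s,z)=\max_{1/(2z)\le\lambda\le1}\big[\Theta(\lambda s)-\Theta(\lambda z)\big].$$

The same bound is trivial when $n=0$. Averaging and passing to the limit shows that $H\ge0$ almost surely under $\pi$.

The desired inequality is clear if $s=z$ or $s\ge2$. Otherwise, $\Theta(\lambda s)\ge\Theta(\lambda z)$ forces $\lambda z>2$, and then

$$\Theta(z)\le\Theta(\lambda z)\le\Theta(\lambda s)\le\Theta(s).\qquad■$$

**Theorem 2.7:** *If $\beta\ge\frac13$ or $\beta\le\frac1{20}$, then*

$$\liminf_{\tau\to1,\ \kappa\to\infty}\sigma(\tau,\beta,\kappa)=S(\beta).$$

*For every $\beta\ge\frac1{20}$, this lower limit is strictly greater than one.*

**Proof:** Call the lower limit $\sigma_*$. For the lower bounds we may assume that it is finite. Take runs with $\tau\to1$, $\kappa\to\infty$ and $-\kappa\log\rho\to2\sigma_*$.

In each run the ramps have bounded length, so the rate is attained along ends of ramps. Choose $R$ sufficiently large along such a subsequence. Lemma 2.1 gives

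$$\frac tR\sum_k\kappa\log(1+\alpha_k/\kappa)\le2b\sigma_*+o(1),$$

where the sum runs over the first $R$ ramps. Each summand is at least $\alpha_k/2$, because $\alpha_k\le\kappa$. Moreover, for a fixed run,

$$(\tau-1)\sum_k\alpha_k=\sum_{i\le R}(z_i-s_i)=(1-\beta)\sum_{i\le R}z_i+O(1).$$

Thus $\int z\,d\pi_R$ is bounded. We also have $\frac tR\sum\log Q_i=2b\log\rho+o(1)\to0$. Lemma 2.6 applies, and Fatou's lemma gives

$$2b\sigma_*\ge\int(z-s)\,d\pi.\tag{8}$$

Below, $(s,z)$ satisfies (7), $s\ge\beta$, and $\ell=\log(z/s)$. Note that $s<1$ implies $z\ge\Phi(s)$.

*The case $\beta\ge\frac13$.* Formula (3) gives $1.2<s_{1/3}<1.25$, so $s_\beta>1$. Choose $\eta>0$ and $\theta$ such that the convex function $\varphi(u)=u-\eta\log(u-1)-\theta$ vanishes at $s_\beta$ and $z_\beta$. It is negative exactly between these two points. For $s\ge1$, (7) gives

$$z-s-\theta\ell\ge\int_s^z\varphi(u)\frac{du}u\ge\int_{s_\beta}^{z_\beta}\varphi(u)\frac{du}u=z_\beta-s_\beta-\theta b.$$

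In other words,

$$z-s\ge\mathcal L_\beta(\ell):=z_\beta-s_\beta+\theta(\ell-b).\tag{9}$$

We extend (9) to $s\in[\frac13,1)$. Applying it to the pairs $(s_{1/3},z_{1/3})$ and $(s_\beta,z_\beta)$ shows that the affine function $\mathcal L_{1/3}-\mathcal L_\beta$ is nonnegative at $\log3$ and nonpositive at $b$. It is therefore nonnegative for $\ell\ge\log3$. For $\beta=\frac13$,

$$\theta\le1.25\left(1+\frac{2\log5}{\log5+\log2.6}\right)<2.82.$$

Hence $\mathcal L_\beta(\ell)\le2.82\,\ell-0.59$ for $\ell\ge\log3$.

The expression $z-s-2.82\log(z/s)$ increases in both variables when $s\le1$ and $z\ge3$. Table 2 therefore shows that $\ell\ge\log3$ and $z-s>2.82\,\ell-0.59$. So (9) holds almost surely. Integrating it and using (8) gives $\sigma_*\ge S(\beta)$.

**Table 2.** Lower bounds obtained from (3).

| Range of $s$ | [1/3, 1/2] | [1/2, 2/3] | [2/3, 9/10] | [9/10, 1] |
|---|---|---|---|---|
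| $\Phi(s)$ | 9.5 | 8.5 | 6.7 | 5.5 |
| $z-s-2.82\,\ell$ | −0.29 | 0 | −0.48 | −0.51 |

*The case $\beta\le\frac1{20}$.* Since $\Phi(\frac12)<10$, we have $s_\beta<\frac12$. We claim that

$$(z_\beta-z)_+\le(s/\beta-z_\beta)_+.\tag{10}$$

If $s\le s_\beta$, the left-hand side vanishes. If $s\ge1$, the right-hand side is at least $z_\beta$. For the remaining values of $s$, we use that $|\Theta'|\ge0.19$ on $[5.5,13]$ and that $\Theta$ is convex on $[0,1]$:

$$z_\beta-\Phi(s)\le\frac{\Theta(s)-\Theta(s_\beta)}{0.19}\le\frac{\pi^2/3}{0.19}(s-s_\beta)\le\frac{s-s_\beta}\beta.$$

This proves (10). Since $s/\beta$ has the law of $z$, integration gives $\int z\,d\pi\ge z_\beta$. By (8), $\sigma_*\ge S(\beta)$.

*Strict gain for $\beta\ge\frac1{20}$.* By (8) and $\int\ell\,d\pi=b$, it suffices to show that $z-s>2\ell$ whenever $z>s$.

- For $s\ge1$, we have $z-s-2\ell\ge\int_s^zh(u)\,du/u>0$.
- For $s\in[\frac13,1]$, the inequality follows from Table 2.
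- For $s\in[\frac1{10},\frac13]$, we have $z>10$, and $9.9>2\log100$.
- For $s\in[\frac1{20},\frac1{10}]$, we have $z>11.5$, and $11.45>2\log230$.

*Sharpness.* Fix a small $\delta>0$ and let $\tau=\beta^{-1/n}$ with $n$ large. By (6), the product $\prod_{j<n}|1-s\tau^j|$ is less than one at $s=s_\beta-\delta$. It exceeds one at any $s\in[s_\beta+\delta,s_\beta+2\delta]$ with $\log s\in t(\mathbb Z+\frac12)$, since the terms $\zeta$ then have a bounded sum.

Take $A=\operatorname{diag}(1/\kappa,1)$, and let $u_j$ correspond to $s\tau^j$ under (4). For large $\kappa$, continuity gives an $s$ within $2\delta$ of $s_\beta$ such that $\prod_{j<n}|1-u_j|=1$.

Let $y$ be the squared ratio of the second gradient component to the first. A trial $u$ is accepted exactly when $(u-1)y\le1$, and it then multiplies $y$ by $(1-u)^2$. Start from $y=1/(u_{n-1}-1)$ with trial value $s$. The factors $|1-u_j|$ are first at most one and then at least one, so all their partial products are at most one.

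Thus $n$ steps are accepted, $y$ returns to its initial value, and $s/\beta$ is rejected. The cycle repeats, with $\rho^n=\prod_{j<n}(1-s\tau^j/\kappa)$. Hence

$$\limsup_{\kappa\to\infty}\sigma(\tau,\beta,\kappa)\le\frac{(s_\beta+2\delta)(1/\beta-1)}{2n(\tau-1)}.$$

Letting $n\to\infty$ and then $\delta\to0$ gives $\sigma_*\le S(\beta)$. ■

The last result describes individual runs rather than the worst case.

**Theorem 2.8:** *Consider a sequence of runs with $\tau\to1$ and $\kappa\to\infty$. In each run, assume that $t/b$ is irrational, that $1/\kappa$ and $1$ are eigenvalues of $A$, and that $g_0$ has nonzero components in both eigenspaces. Assume also that $\alpha_{-1}$ lies outside a certain null set depending on $\tau,\beta,\kappa$.*

*(i) For every $\delta>0$, the upper density of the ramps with $|\Theta(z_i)-\Theta(s_i)|>\delta$ tends to zero.*

*(ii) If $\beta\le\frac1{20}$, then for every interval $E$ the upper and lower densities of $\{k:\alpha_k\in E\}$ tend to*

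$$\frac1b\int_{E\cap[s_\beta,z_\beta]}\frac{d\alpha}\alpha.$$

**Proof:** Modulo $b$, the sequence $\log\alpha_k$ is an irrational rotation by $t$. Apply Birkhoff's theorem to the $b$-periodization of $\zeta$. For almost every $\alpha_{-1}$ and for $\lambda\in\{1/\kappa,1\}$, no step equals $1/\lambda$, and the upper mean of $\zeta(\log(\lambda\alpha_k))$ is at most $4t/b$.

In each run choose any sufficiently large $R$. Summing (6) over the ramps gives, for these two values of $\lambda$,

$$\frac tR\sum_k\log|1-\lambda\alpha_k|=\int\big[\Theta(\lambda s)-\Theta(\lambda z)\big]d\pi_R+O\left(t\int\log\frac zt\,d\pi_R\right).\tag{11}$$

The first integrand is always at least $-\pi^2/4$.

For $\lambda=1$, the left-hand side is nonpositive, since $g_k\to0$. Up to a term that vanishes as $R\to\infty$, the first integral equals $\int[\Theta(\beta z)-\Theta(z)]\,d\pi_R$. By (3), $\Theta(\beta z)-\Theta(z)-b\log z$ is bounded for $z\ge1$. It follows that $\int\log z\,d\pi_R$ is bounded.

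For $\lambda=1/\kappa$, the first integrand tends to zero locally uniformly. By tightness, the left-hand side of (11) has a nonnegative lower limit. The gradient norm dominates the corresponding eigencomponent, so the second hypothesis of Lemma 2.6 holds as well.

Every limit $\pi$ therefore satisfies (7). On the other hand, Fatou's lemma in (11) with $\lambda=1$ gives $\int[\Theta(s)-\Theta(z)]\,d\pi\le0$. Hence $\Theta(s)=\Theta(z)$ almost surely, which proves (i).

In particular, $z=s$ or $z=\Phi(s)<13$. For $x\ge13$ this gives $\pi(z>x)\le\pi(s>x)=\pi(z>x/\beta)$. Iterating shows that $z\le13$ almost surely.

If $\beta\le\frac1{20}$, it follows that $s\le0.65$ and $z=\Phi(s)$. On $[0,0.65]$,

$$|\Phi'|\le\Theta'(0.65)/0.19<9.$$

Thus $s\mapsto\beta\Phi(s)$ is a contraction of this interval that preserves the law of $s$. Consequently $\pi$ is the point mass at $(s_\beta,z_\beta)$. Within a ramp the values $\log\alpha_k$ are equally spaced, and ramps have mean length $b/t$. This proves (ii). ■

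## 3. Numerical values

Table 3 lists the constants of Theorem 2.7, evaluated from (3), together with the speed-up guaranteed by the standard analysis.

**Table 3.** Worst-case speed-up for $\tau\to1$ and $\kappa\to\infty$.

| $\beta$ | $s_\beta$ | $z_\beta$ | $S(\beta)$ | Standard bound $\beta/4$ |
|---|---|---|---|---|
| 1/2 | 1.44 | 2.89 | 1.04 | 0.125 |
| 1/3 | 1.22 | 3.66 | 1.11 | 0.083 |
| 1/20 | 0.49 | 9.84 | 1.56 | 0.013 |

The standard bound ranks these three choices in the opposite order to their true worst-case speed. In each extremal cycle the mean learning rate is $2S(\beta)/L$, a value that would cause divergence if it were kept constant. Since $S(\beta)<13/(2b)\to0$ as $\beta\to0$, some restriction on $\beta$ is necessary in Theorem 2.5.

## 4. Conclusions

On ill-conditioned quadratics, and for all the pairs $(\tau,\beta)$ reported in [1], the line search is asymptotically at least as fast in the worst case as the best constant learning rate. The condition $\tau<1/\beta$, introduced to save function evaluations, makes it strictly faster because it prevents the learning rate from settling. For slow growth, the search does not settle near $1/L$: each ramp continues past $2/L$ until the earlier damping of the top eigencomponent has been undone.

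These results concern the full batch phase with no bounds on the trial value. The constants $\kappa_0$ and $c$ in Theorem 2.5 are not explicit, and the sharp gain for $1/20<\beta<1/3$ remains undetermined. We have not treated non-quadratic objectives or persistent gradient noise.
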